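\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\Reach}{Reach}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\begin{document}
\title[Optimal reach of almost isometric embeddings]{The optimal reach of almost isometric embeddings of manifolds with bounded curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much reach must be given up when a closed Riemannian $d$-manifold with bounded sectional curvature and injectivity radius bounded below is embedded in a Euclidean space with distortion $\varepsilon$ of its intrinsic distances. In the worst case the best reach is $(\log\frac1\varepsilon)^{-1/2+o(1)}$ for every $d\ge4$, and $(\log\frac1\varepsilon)^{-1/4+o(1)}$ for surfaces. The exponents differ because nonnegative quartic forms are sums of squares in two variables, but not in four. The same exponents govern the worst-case accuracy of semidefinite reconstruction of embeddings from sampled intrinsic distances. For $d=3$ we show only that the answer lies between the two rates.
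\end{abstract}
\maketitle

\section{Introduction}

Let $(M,g)$ be a closed connected smooth Riemannian manifold of dimension $d\ge2$, with geodesic distance $d_M$. We wish to realize it as a set $\Sigma=f(M)$ in some Euclidean space, so that the geodesic distance $d_\Sigma$ satisfies
\begin{equation}\label{eq_iso}
(1-\varepsilon)d_M(x,y)\le d_\Sigma(f(x),f(y))\le(1+\varepsilon)d_M(x,y).
\end{equation}
We call such an embedding \emph{$\varepsilon$-isometric}. By Nash's theorem one always exists. It is of little use, however, if $\Sigma$ has very small reach, since the reach controls the recovery of tangent spaces, topology and distances from a point cloud.

When $M$ is known only through intrinsic distances, the natural hypothesis is intrinsic too:
\[
|\sec_M|\le1,\qquad \operatorname{inj}M\ge1 .
\]
Denote this class by $\cM_d$. We ask how large a reach an $\varepsilon$-isometric embedding of $M\in\cM_d$ can be guaranteed to have.

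\subsection*{Existing results and methods}
Fefferman, Ivanov, Kurylev, Lassas and Narayanan \cite{FIKLN} reconstruct manifolds of this class from approximate distances, as abstract manifolds. Puchkin, Spokoiny, Stepanov and Trevisan \cite{PSST} reconstruct an almost isometric embedding by a semidefinite program. They assume that $M$ already lies in a Euclidean space with a known curvature-type bound, for instance a bound on the reach, and they impose no such bound on the output. Our question measures the gap between the hypotheses of these two works.

Kapovitch and Lytchak \cite[Problem 1.10]{KL} asked whether two-sided curvature bounds give an isometric embedding of class $C^{1,1}$. If all derivatives of the curvature are bounded, there are isometric immersions with bounded normal curvatures, see Petrunin \cite{Pet}. Smoothing the metric at scale $\sqrt\varepsilon$ reduces our problem to that case, at the price of normal curvatures of order $\varepsilon^{-1/2}$. In the negative direction, Cheng constructed complete manifolds without isometric immersions of bounded mean curvature, both with bounded curvature \cite{Ch1} and with bounded Ricci curvature and positive injectivity radius \cite{Ch2}. A related obstruction is due to Tak\'a\v c \cite{Tak}, who extended the examples of Burago--Kleiner \cite{BK} and McMullen \cite{McM} to show that a bounded function need not be a sum of Jacobians of Lipschitz maps. We know of no earlier determination of the dependence on $\varepsilon$ in any dimension $d\ge 2$.

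\subsection*{Our contribution}
We determine this dependence, up to powers of $\log\log(1/\varepsilon)$, for every $d\ne3$. The best reach in the worst case is
\[
\Big(\log\frac1\varepsilon\Big)^{-1/4+o(1)}\quad\text{if }d=2,\qquad
\Big(\log\frac1\varepsilon\Big)^{-1/2+o(1)}\quad\text{if }d\ge4 .
\]
Two of the four estimates adapt known ideas. Embedding each dyadic frequency of the metric in its own coordinates, in the spirit of K\"all\'en \cite{Kal}, gives the exponent $1/2$ in all dimensions. A quantitative form of the nested strips of \cite{BK,Tak} shows that no exponent below $1/4$ is possible.

The other two estimates are the main part of the paper. For $d\ge4$ we show that the simple construction has the optimal exponent, using a nonnegative quartic that is not a sum of squares. For surfaces we show that its curvature bound can essentially be replaced by its square root. This is proved by convex duality and a multiscale entropy estimate.

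We do not determine the exponent for $d=3$, nor the powers of $\log\log(1/\varepsilon)$. The ambient dimension is unrestricted, as it is in the semidefinite program of \cite{PSST}.

\subsection*{Plan of the paper}
Section~\ref{sec_main} states the main theorem and reduces it to two propositions. These are proved in Sections~\ref{sec_lower} and~\ref{sec_local}, except for the dual estimate for surfaces, which occupies Section~\ref{sec_dual}. Section~\ref{sec_sdp} treats finite samples. The Appendix collects the facts on binary quartics that we need.

\section{Notation and preliminaries}

Constants $C,c>0$ depend only on $d$. We write $\T^d=\R^d/2\pi\Z^d$ and $\xi^2=\xi\otimes\xi$. The metric induced by a map $u$ is $du^2=(\partial_iu\cdot\partial_ju)$. Coordinate derivatives are denoted by $D$ and covariant ones by $\nabla$. Norms of tensors are Euclidean.

The operators $\Pi_j$, $j\ge0$, are smooth Littlewood--Paley projections on $\T^d$, with multipliers supported in $2^{j-1}\le|\xi|\le2^{j+1}$. Their sum is the identity minus the mean.

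A closed submanifold $\Sigma$ has $\Reach\Sigma\ge\tau$ if and only if
\begin{equation}\label{eq_fed}
\operatorname{dist}(b-a,T_a\Sigma)\le|b-a|^2/(2\tau)\qquad\text{for all }a,b\in\Sigma,
\end{equation}
see \cite[Theorem 4.18]{Fed}. Any closed set of reach at least $\tau$ satisfies \cite[Theorem 1]{BLW}
\begin{equation}\label{eq_blw}
d_\Sigma(a,b)\le2\tau\arcsin\big(|a-b|/(2\tau)\big)\qquad\text{if }|a-b|<2\tau .
\end{equation}

A \emph{form} is a symmetric bilinear form $\cP$ on symmetric $d\times d$ matrices. We write $\cP(\sigma)=\cP(\sigma,\sigma)$, and we sum $\cP(D^2u)$ over the components of $u$. The \emph{symbol} of $\cP$ is the quartic $P(\xi)=\cP(\xi^2)$.

If $\mathcal N$ has zero symbol, then $\mathcal N^{ijkl}+\mathcal N^{ikjl}+\mathcal N^{iljk}=0$. Expanding the derivatives gives the Gauss identity
\begin{equation}\label{eq_gauss}
\mathcal N(D^2u)=-\sum\mathcal N^{ijkl}\,\partial_i\partial_j(du^2)_{kl}.
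\end{equation}
For $d=2$ the forms with zero symbol are the multiples of $\det$, and \eqref{eq_gauss} reads
\begin{equation}\label{eq_gauss2}
\det D^2u=\mathcal R(du^2),\qquad \mathcal R\gamma:=\partial_{12}\gamma_{12}-\tfrac12\partial_{11}\gamma_{22}-\tfrac12\partial_{22}\gamma_{11}.
\end{equation}
By approximation this holds in distributions for $u\in C^2$.

\section{Distortion versus reach}\label{sec_main}

For small $\varepsilon>0$ put $L=\lceil\log_2(1/\varepsilon)\rceil$ and
\[
A^+(\varepsilon)=\begin{cases}L^{1/4}(\log L)^{5/2},&d=2,\\ L^{1/2},&d\ge3,\end{cases}\qquad
A^-(\varepsilon)=\begin{cases}(L/\log L)^{1/4},&d=2,3,\\ (L/\log L)^{1/2},&d\ge4.\end{cases}
\]

\begin{theorem}\label{th_main}
Let $d\ge2$ and $0<\varepsilon<\varepsilon_0(d)$.
\begin{itemize}
\item[(i)] Every $(M,g)\in\cM_d$ has a smooth embedding $f$ in some $\R^n$ such that $(1-\varepsilon)g\le df^2\le(1+\varepsilon)g$ and
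\[
|\nabla^2f|\le CA^+(\varepsilon),\qquad |f(x)-f(y)|\ge c\min\{d_M(x,y),1\}.
\]
It is $\varepsilon$-isometric, and $\Reach f(M)\ge c/A^+(\varepsilon)$.
\item[(ii)] There is a metric $g$ with $(\T^d,g)\in\cM_d$ such that every $\varepsilon$-isometric embedding $f$, in any $\R^n$, has $\Reach f(\T^d)\le C/A^-(\varepsilon)$.
\end{itemize}
\end{theorem}

\begin{remark}
The constants in (i) do not depend on the volume or the diameter of $M$. In (ii) no smoothness of $f$ is assumed.
\end{remark}

\begin{remark}
Conversely, suppose that a small reach $\tau$ is prescribed. The best distortion one can guarantee is then $\exp(-\tau^{-4+o(1)})$ for surfaces and $\exp(-\tau^{-2+o(1)})$ for $d\ge4$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th_main}]
\emph{Step 1: a corrected metric.} If $g/2\le g'\le g$ and $|\sec_{g'}|\le2$, then the unit balls of $g'$ have volume at least $c$. Hence $\operatorname{inj}g'\ge c$ by \cite{CGT}. After rescaling, Proposition~\ref{pr_local} below applies to all such $g'$ on balls of a radius $r_1=r_1(d)$.

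Choose smooth functions $\chi_\alpha$, supported in $g$-balls of radius $r_1$ with bounded overlap, such that $\sum\chi_\alpha^2=1$ and $|\nabla\chi_\alpha|+|\nabla^2\chi_\alpha|\le C$. Choose also a smooth map $\Psi$ with $|\nabla\Psi|+|\nabla^2\Psi|\le C$ and $|\Psi(x)-\Psi(y)|\ge c\min\{d_M(x,y),1\}$. One may take $\Psi=(\psi_\beta,\psi_\beta x_\beta)_\beta$, where the $x_\beta$ are harmonic charts of uniform size and bounded overlap and the $\psi_\beta$ are cutoffs. Put
\[
g'=g-r^2d\Psi^2-r^2\sum d\chi_\alpha^2 .
\]
This is the metric of a spacelike graph in $(M\times\R^m,g-dy^2)$ whose slope and second fundamental form are $O(r)$. So for small $r=r(d)$ the metric $g'$ is as above, and its connection differs from that of $g$ by a bounded tensor.

\emph{Step 2: gluing.} Let $u_\alpha$ be the maps given by Proposition~\ref{pr_local} for $g'$, with a common target $\R^n$. The map $\Theta(y)=2^{-n/2}(e^{i\omega\cdot y})_{\omega\in\{\pm1\}^n}$ is an isometric immersion of $\R^n$ in a unit sphere, and $|D^2\Theta(v,v)|\le\sqrt3|v|^2$. Set
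\[
f=\big(r\Psi,\ (r\chi_\alpha\Theta(u_\alpha/r))_\alpha\big).
\]
Then $df^2-g=\sum\chi_\alpha^2(du_\alpha^2-g')$ and $|\nabla^2f|\le CA^+$. The lower bound on $|f(x)-f(y)|$ comes from $\Psi$.

For $a=f(x)$, $b=f(y)$, the left side of \eqref{eq_fed} is at most $\min\{CA^+d_M(x,y)^2,|a-b|\}$, hence at most $CA^+|a-b|^2$. This proves (i).

\emph{Step 3: the obstruction.} Let $g$ be given by Proposition~\ref{pr_lower} for $A=c_1A^-(\varepsilon)$. Here $c_1$ is so small that the right side of \eqref{eq_lower} exceeds $\varepsilon^{1/3}$. Suppose that $f$ is $\varepsilon$-isometric and $\Reach f(\T^d)\ge C_1/A$, with $C_1$ large.

By \eqref{eq_iso} and \eqref{eq_blw}, Lemma~\ref{lm_smooth} applies with $t=\sqrt\varepsilon$ and $a=C(1+A/C_1)$. It gives $u$ with $|D^2u|\le A$ and $|du^2-g|\le A\sqrt\varepsilon<\varepsilon^{1/3}$, contrary to \eqref{eq_lower}.
\end{proof}

\begin{lemma}\label{lm_smooth}
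Let $(\T^d,g)\in\cM_d$, $\|g-I\|_{C^1}\le c$, $a\ge1$ and $at\le c$. Let $f$ be a bounded measurable map such that
\[
\big||f(x)-f(y)|^2-d_M(x,y)^2\big|\le a^2t^4\qquad\text{whenever } d_M(x,y)\le t .
\]
Then there is a smooth $u$ with $|D^2u|\le Ca$ and $|du^2-g|\le Cat$.
\end{lemma}

\begin{proof}
Fix $x$ and put $h(v)=f(\exp_xv)-f(x)$ for $|v|_g\le t/2$. There $\exp_x$ changes distances by a factor $1+O(t^2)$. Polarization gives $h(v)\cdot h(v')=g_x(v,v')+O(a^2t^4)$.

Let $\ell$ be the linear map that agrees with $h$ on $t/2$ times an orthonormal basis. Then $\ell^T\ell=g_x+O(a^2t^2)$, and expanding the square gives $|h(v)-\ell v|^2\le Ca^2t^4$. Since $\exp_xv=x+v+O(|v|^2)$, we obtain
\[
f(y)=f(x)+\ell(y-x)+O(at^2)\qquad\text{for }|y-x|\le t/4.
\]
The mollification $u$ of $f$ at scale $t/4$ therefore has $Du(x)=\ell+O(at)$ and $D^2u(x)=O(a)$.
\end{proof}

\section{Metrics that force large curvature}\label{sec_lower}

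\begin{proposition}\label{pr_lower}
Let $p=4$ if $d=2,3$, and $p=2$ if $d\ge4$. For every large $A$ there is a metric $g$ with $(\T^d,g)\in\cM_d$ and $\|g-I\|_{C^1}\le1/A$, such that every smooth $u\colon\T^d\to\R^n$ with $|D^2u|\le A$ satisfies
\begin{equation}\label{eq_lower}
\|du^2-g\|_\infty\ge\exp(-CA^p\log A).
\end{equation}
\end{proposition}

Taking products with flat tori, we may assume $d=2$ or $d=4$. In both cases $g=I+\varphi\,dx_d^2$ with $\varphi$ small in $C^1$. Up to symmetries, the only nonzero curvature components of such a metric are
\begin{equation}\label{eq_curv}
R_{idjd}=-\sqrt{1+\varphi}\;\partial_{ij}\sqrt{1+\varphi},\qquad i,j<d .
\end{equation}
A geodesic of length at most $2$ has nearly constant velocity in coordinates, so it is not closed. By Klingenberg's lemma, $|\sec|\le1$ will thus imply $\operatorname{inj}\ge1$.

Let $\Lambda=\lceil A^5\rceil$. Fix a smooth $2\pi$-periodic $\chi\colon\R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-\frac32,\frac32]+2\pi\Z$.

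\subsection{Surfaces}
Use coordinates $(x,y)$. Put $\omega_k=\Lambda^{3k}$, $\nu_k=\Lambda^{3k+2}$ and
\[
\chi_k(y)=\prod_{1\le j<k}\chi(\nu_jy),\qquad
\varphi=\sum_{k=1}^N\omega_k^{-2}(\chi_k-\chi_{k+1})(y)\cos(\omega_kx).
\]
Then $\|\varphi\|_{C^1}\le C/\Lambda$ and $|\varphi_{xx}|\le1$, so $|\sec|\le1$. Assume that $|D^2u|\le A$ and $|du^2-g|\le\Lambda^{-6N-1}$. It suffices to show that $N\le CA^4$.

We use the normalized measure in $x$. Let $e_k(y)$ be the $L^2$ norm of the part of $u_{xx}(\cdot,y)$ with frequencies of modulus in $[\omega_k/2,\Lambda\omega_k]$. Since $|u_{xy}|\le A$, the function $e_k$ is Lipschitz with constant $A\Lambda\omega_k$.

Suppose that $\chi_k=1$ on a closed interval $I_k$ of length $2/\nu_{k-1}$. Take a smooth probability density $b$ supported in $I_k$, with $\|b^{(i)}\|_1\le C\nu_{k-1}^i$ for $i\le 2$. Put $\zeta=b(y)\cos(\omega_kx)$. By \eqref{eq_gauss2},
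\[
\int\zeta\det D^2u=\frac14\int b(y)\big(1-\chi(\nu_ky)\big)\,dy+O(1/\Lambda)\ge\frac1{10}.
\]
Write $u=u_0+v$, where $u_0$ contains the $x$-frequencies of modulus less than $\omega_k/2$. Then $\int\zeta\det D^2u_0=0$. Cofactor matrices of Hessians are divergence free, so
\[
\frac1{10}\le\int v\cdot\det\big(D^2(u+u_0),D^2\zeta\big)\le CA\,\omega_k^2\max_{y\in I_k}\|v(\cdot,y)\|_2\le CA\Big(\max_{I_k}e_k+\frac A{\Lambda^2}\Big).
\]
Thus $\max_{I_k}e_k\ge2c/A$. By the Lipschitz bound, $e_k\ge c/A$ on a subinterval of length $c/(A^2\Lambda\omega_k)\ge10/\nu_k$. This subinterval contains an interval $I_{k+1}$ of length $2/\nu_k$ on which $\chi_{k+1}=1$.

Start from any $I_1$ and take $y\in I_{N+1}$. The frequency bands are disjoint, so $Nc^2/A^2\le\sum_ke_k(y)^2\le A^2$. \qed

\subsection{Dimension four}
The metric will be an iterated laminate, as in the proof of Ornstein's non-inequality in \cite{CFM}. The directions come from the Choi--Lam quartic \cite{CL}
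\[
P(z)=z_4^4+z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2-4z_1z_2z_3z_4,
\]
which is nonnegative by the inequality of arithmetic and geometric means.

\emph{Step 1: algebra.} The quartic vanishes at $\xi_i=e_i$, $i=1,2,3$. It also vanishes at the four vectors $\xi_4,\dots,\xi_7$ of the form $(\pm1,\pm1,\pm1,1)$ with product of coordinates $1$. These four are orthogonal, so their squares add up to $4I$.

Put $c_1=c_2=c_3=1$ and $c_4=\dots=c_7=-\frac14$, and extend $\xi_k,c_k$ with period $7$. Then
\[
H_k:=\sum_{j=1}^kc_j\xi_j^2\qquad\text{satisfies}\qquad H_{7m}=-m\,e_4^2 .
\]
In particular the upper left $3\times3$ blocks of the $H_k$ are bounded.

There are forms $\cP_k$, periodic in $k$, with symbol $P$ and with $\cP_k(\xi_k^2,\cdot)=0$. Indeed, $P$ vanishes to second order at $\xi_k$. In a basis ending with $\xi_k$, each monomial of $P$ is therefore a product of two quadratic monomials other than the square of the last variable.

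\emph{Step 2: the metric.} Let $\psi$ be smooth and $2\pi$-periodic, with $\psi''=1$ on the support of $\chi$. Let $N=7m$, where $m=\lceil C_1A^2\rceil$ and $C_1$ is a large constant. Put $\omega_k=\Lambda^{2k}$ and
\[
\chi_k(x)=\prod_{1\le j<k}\chi(\omega_j\xi_j\cdot x),\qquad
\varphi=a\sum_{k=1}^Nc_k\omega_k^{-2}\chi_k(x)\,\psi(\omega_k\xi_k\cdot x).
\]
Then $\|\varphi\|_{C^1}\le C/\Lambda$ and
\[
D^2\varphi=a\sum c_k\chi_k\psi''(\omega_k\xi_k\cdot x)\,\xi_k^2+O(N/\Lambda^2).
\]
At each point $\chi_k$ is nonincreasing in $k$, and $\psi''=1$ in all terms with $\chi_k\ne0$ except possibly the last. By Abel summation, $|\partial_{ij}\varphi|\le Ca$ for $i,j\le3$. In view of \eqref{eq_curv}, we can fix an absolute constant $a>0$ such that $|\sec|\le1$.

\emph{Step 3: testing the Gauss identity.} Assume that $|D^2u|\le A$ and $|du^2-g|\le\Lambda^{-4N-1}$. We seek a contradiction.

Let $T_k$ be mollification along the hyperplane $\xi_k^\perp$, with an even kernel of radius $\ell_k=\Lambda/\omega_k$. Define $u_N=u$ and $u_{k-1}=T_ku_k$. Let $r_k=1/(10\omega_k)$. Let $\rho_k$ be the probability density on $B(0,r_k)$ obtained by rescaling the square of a fixed smooth bump.

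We will choose points $x_0=0,x_1,\dots,x_N$ with $|x_k-x_{k-1}|\le r_{k-1}$ and $\omega_k\xi_k\cdot x_k\in2\pi\Z$. The balls $B(x_k,2r_k)$ are then nested. On the $k$-th of them, the sum of the first $k$ terms of $\varphi$ has constant Hessian $aH_k$. The remaining terms add up to $O(\omega_{k+1}^{-2})$.

Now $u_k=\nu*u$ for a probability measure $\nu$ supported in $B(0,2\ell_{k+1})$. The difference $\nu*(du^2)-du_k^2$ is a covariance matrix of $Du$, so it is $O(A^2\ell_{k+1}^2)$. Testing \eqref{eq_gauss} for $\mathcal N=\cP_{k+1}-\cP_k$, we obtain
\begin{equation}\label{eq_switch}
\int\rho_k(x-x_k)\,\mathcal N(D^2u_k)\,dx+a\,\mathcal N(H_k,e_4^2)=O(A^2/\Lambda).
\end{equation}

\emph{Step 4: an almost monotone quantity.} Put
\[
E_k=\int\rho_k(x-x_k)\,\cP_k(D^2u_k)\,dx+a\,\cP_k(H_k,e_4^2).
\]
We choose $x_{k+1}$ so that $E_{k+1}\ge E_k-CA^2/\Lambda$. By \eqref{eq_switch} we may replace $\cP_k$ by $\cP:=\cP_{k+1}$ in $E_k$. Moreover $\cP(H_k,e_4^2)=\cP(H_{k+1},e_4^2)$, so only the integrals have to be compared.

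The function $\cP(D^2u_k)$ involves only derivatives of $Du_k$ along $\xi_{k+1}^\perp$. Hence it is Lipschitz with constant $CA^2/\ell_{k+1}$. Let $\sigma$ be surface measure on the hyperplanes $\omega_{k+1}\xi_{k+1}\cdot x\in2\pi\Z$, multiplied by their spacing. For $|z|\le r_{k+1}$, comparison with a Riemann sum and then Lemma~\ref{lm_jensen} on each hyperplane give
\begin{align*}
\int\rho_k(x-x_k)\cP(D^2u_k)\,dx
&\le\int\rho_k(x-x_k)\cP(D^2u_k)(x+z)\,d\sigma+CA^2/\Lambda\\
&\le\int\rho_k(x-x_k)\cP(D^2u_{k+1})(x+z)\,d\sigma+CA^2/\Lambda .
\end{align*}
Average over $z$ with density $\rho_{k+1}$. The measure $\rho_k(\cdot-x_k)\sigma$ has mass $1+O(1/\Lambda)$, so some point of its support can serve as $x_{k+1}$.

Finally, $E_0\ge-CA^2$, while $E_N\le CA^2-amP(e_4)=CA^2-am$. Hence $am\le CA^2+CNA^2/\Lambda$, which is false for large $C_1$ and $A$. \qed

\begin{lemma}\label{lm_jensen}
Let $\cP$ be a form on $4\times 4$ matrices with nonnegative symbol $P$, with $|\cP|\le C$ and $\cP(\xi^2,\cdot)=0$. Let $V$ be an affine hyperplane orthogonal to $\xi$, and let $T$ be an even mollification along $\xi^\perp$ of radius $\ell\le r$. Let $\beta$ be supported in a ball of radius $r$, with $|D^i\beta|\le Cr^{-i}$ for $i\le3$. If $|D^2u|\le A$, then
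\[
\int_V\beta^2\cP(D^2Tu)\le\int_V\beta^2\cP(D^2u)+CA^2\ell r^2 .
\]
\end{lemma}

\begin{proof}
For compactly supported $v$ put $q(v)=\int_V\cP(D^2v)$. Take the Fourier transform of $D^2v$ along $V$. At frequency $\eta$, its real and imaginary parts have the form $a\eta^2+b(\eta\otimes\xi+\xi\otimes\eta)+c\xi^2$. For $a\ne0$ the value of $\cP$ on this matrix is $a^2P(\eta+b\xi/a)\ge0$, and the case $a=0$ follows by continuity. So $q$ is nonnegative, hence convex. It is also invariant under translations along $V$. Therefore $q(Tv)\le q(v)$.

Subtract from $u$ its affine Taylor polynomial at the centre of the ball, and take $v=\beta u$. Then $D^2v=\beta D^2u+R$ with $|R|\le CA$ and $|DR|\le CA/r$. Consequently $D^2Tv=\beta D^2Tu+R+O(A\ell/r)$. In $q(v)-q(Tv)$ the terms $\cP(R)$ cancel, and the mixed terms contribute
\[
2\int_V\cP\big(D^2u,(1-T)(\beta R)\big)=O(A^2\ell r^2).\qedhere
\]
\end{proof}

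\section{Local construction of embeddings}\label{sec_local}

\begin{proposition}\label{pr_local}
There is $r_0=r_0(d)>0$ with the following property. For small $\varepsilon$, on every ball of radius $r_0$ in $(M,g)\in\cM_d$ there is a smooth map $u$ into some $\R^n$ with $(1-\varepsilon)g\le du^2\le(1+\varepsilon)g$ and $|\nabla^2u|\le CA^+(\varepsilon)$.
\end{proposition}

\begin{proof}
By approximation it is enough to find $u\in C^2$ with $|du^2-g|\le\varepsilon/4$ on a slightly larger ball.

\emph{Step 1: arbitrary dimension.} There are harmonic coordinates on balls of a uniform radius in which $g=I$ at the centre, $\|g\|_{C^1}+\|g\|_{W^{2,d}}\le C$ and $|g^{ab}\partial_{ab}g_{ij}|\le C$; see \cite{JK} and \cite[Chapter 11]{Pe}. Dilate by a large constant and cut off $g-I$. We get a metric on $\T^d$, still called $g$, with $\|g-I\|_{C^1}\le c$, $\|D^2g\|_d\le C$ and $|a^{kl}\partial_{kl}g|\le C$. The coefficients $a^{kl}$ are Lipschitz and uniformly elliptic.

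Freeze them at a point $x$. We have $4^j\Pi_jg=\psi_j*(a^{kl}(x)\partial_{kl}g)$, where $\psi_j=2^{jd}\psi(2^j\cdot)$ and $\psi$ stays in a bounded set of Schwartz functions. Thus
\[
4^j|\Pi_jg(x)|\le C+C\int|\psi_j(x-y)|\,|x-y|\,|D^2g(y)|\,dy\le C+C\|D^2g\|_d\le C .
\]
Lemma~\ref{lm_kallen} gives $u$ with $|D^2u|^2\le CL$ and $|du^2-g|\le C4^{-L}$. This settles $d\ge3$.

\emph{Step 2: surfaces.} A harmonic coordinate and its conjugate function are isothermal coordinates. After dilation and cutoff we may therefore assume that $g=\varphi I$ on $\T^2$, with $\|\varphi-1\|_{C^1}\le c$ and $|\Delta\varphi|\le1$. Apply Lemma~\ref{lm_MA} to $K=-\Delta\varphi$, and let $v$ and $B=C\sqrt L\log^5L$ be as there.

Every symmetric tensor $\gamma$ on $\T^2$ splits linearly as
\[
\gamma=2\sym DY(\gamma)+\psi(\gamma)I+\bar\gamma,\qquad-\tfrac12\Delta\psi(\gamma)=\mathcal R\gamma,
\]
where $\bar\gamma$ is the mean and $Y,\psi$ have mean zero. This is immediate on Fourier coefficients. Second derivatives of $Y$ are linear combinations of first derivatives of $\sym DY$. Hence $\|Y\|_{C^2}\le C(\|\gamma\|_{C^1}+\|\psi\|_{C^1})$.

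Also $\|\psi\|_{C^1}\le C\|\mathcal R\gamma\|_\infty$. By \eqref{eq_gauss2}, the map $X\mapsto Y(dX^2)$ is therefore a bounded quadratic map on $C^2(\T^2;\R^2)$.

For $\gamma=dv^2$ we have $|\gamma|\le CB/L^2$, $|D\gamma|\le CB/L$ and $\|\Pi_j\psi\|_\infty\le CB\min\{L^{-2},4^{-j}\}$. Thus $\|\psi(dv^2)\|_{C^1}+\|Y(dv^2)\|_{C^2}\le CB/L$, which is small. The contraction principle gives a solution of $X=-Y(dv^2+dX^2)$ with $\|X\|_{C^2}\le CB/L$. The map $u_1(x)=(x+X(x),v(x))$ satisfies
\[
du_1^2=(1+\psi)I+\gamma_0,\qquad -\tfrac12\Delta\psi=\det D^2v+\det D^2X,
\]
with $\gamma_0$ constant and $|\gamma_0|+\|\psi\|_{C^1}\le CB/L$.

\emph{Step 3: the remainder.} The tensor $\gamma=g-\frac12du_1^2$ is $C^1$-close to $I/2$, and
\[
\Delta\gamma=(\det D^2v-K+\det D^2X)\,I .
\]
Hence
\[
\sum_{j<L}4^j\|\Pi_j\gamma\|_\infty\le CB+CL(B/L)^2\le CB,\qquad \sum_{j\ge L}\|\Pi_j\gamma\|_\infty\le CB4^{-L}.
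\]
Let $u_2$ be given by Lemma~\ref{lm_kallen} for $\gamma$. Then $u=(u_1/\sqrt2,u_2)$ has $|D^2u|^2\le CB$ and $|du^2-g|\le CB4^{-L}$.
\end{proof}

\begin{lemma}\label{lm_kallen}
Let $\gamma$ be a tensor on $\T^d$ within $C^1$-distance $c$ of $I$ or of $I/2$. There is $u\in C^2(\R^d;\R^n)$ with
\[
du^2=\bar\gamma+\sum_{j<L}\Pi_j\gamma,\qquad |D^2u|^2\le C\sum_{j<L}4^j\|\Pi_j\gamma\|_\infty .
\]
\end{lemma}

\begin{proof}
We use G\"unther's local perturbation theorem \cite{Gu}. Let $u_0$ be a smooth map on a closed ball whose first and second partial derivatives are linearly independent. Let $h$ be small in $C^{2,\alpha}$ and supported in a fixed smaller ball. Then $d(u_0+w)^2=du_0^2+h$ for some $w$ compactly supported in the ball, with $\|w\|_{C^{2,\alpha}}\le C\|h\|_{C^{2,\alpha}}$.

It follows that every metric $I+h$ on $\R^d$ with $\|h\|_{C^3}\le c$ is induced by a map $v$ with $|D^2v|\le C$. Indeed, a periodic partition of unity splits $h$ into $m=m(d)$ pieces, each supported in a family of well separated congruent balls. Take for $u_0$ the multiple of $(e^{i\xi\cdot x})_{\xi\in\{e_a,\,e_a\pm e_b:\,a<b\}}$ that induces $I/m$. Perturb one copy of $u_0$ for each piece, and take the direct sum.

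Now let $a_j=C_1\|\Pi_j\gamma\|_\infty$, omitting the indices with $a_j=0$. For large $C_1$, Bernstein's inequality lets us apply the above to $h=a_j^{-1}(\Pi_j\gamma)(2^{-j}\cdot)$, obtaining $v_j$. The map $u_j=\sqrt{a_j}\,2^{-j}v_j(2^j\cdot)$ has $du_j^2=a_jI+\Pi_j\gamma$ and $|D^2u_j|^2\le C4^ja_j$. Since $\sum a_j\le C\|D\gamma\|_\infty$ is small, $\bar\gamma-\sum a_jI$ is induced by a linear map. Let $u$ be the direct sum of all these maps.
\end{proof}

\begin{lemma}\label{lm_MA}
Let $K\in C(\T^2)$ with $|K|\le1$. There are $B\le C\sqrt L\log^5L$ and a smooth $v\colon\T^2\to\R^n$ such that
\[
|D^2v|^2\le2B,\qquad|Dv|^2\le CB/L^2,\qquad\sum_{j<L}\|\Pi_j(\det D^2v-K)\|_\infty\le CB .
\]
\end{lemma}

\begin{proof}
Let $B$ and $S=S_{k_0}$ be as in Theorem~\ref{th_dual}. Let $\mathcal V$ consist of the smooth maps, into any $\R^n$, each component of which is supported in a disc of radius $1/L$. The components whose support contains $x$ vanish near $x+3e_1/L$. So $\|Dv\|_\infty\le3\|D^2v\|_\infty/L$ on $\mathcal V$.

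Let $F$ be the orthogonal projection onto frequencies $|\xi|\le2^L$. By taking direct sums one sees that the finite-dimensional set
\[
\big\{F(\det D^2v+e):\ v\in\mathcal V,\ |D^2v|^2\le2B,\ \|e\|_\infty\le2B/L\big\}
\]
is convex. We claim that it contains $F(K-SK)$. This proves the lemma, because $\sum_j\|\Pi_jSK\|_\infty\le C\log^2L$.

If the claim fails, there is a trigonometric polynomial $\lambda=F\lambda\ne0$ with
\begin{equation}\label{eq_sep}
\|\lambda-S\lambda\|_1\ge\int\lambda(K-SK)\ge2B\big(s+\|\lambda\|_1/L\big),
\end{equation}
where $s=\sup\{\int\lambda\det D^2v:\ v\in\mathcal V,\ |D^2v|\le1\}$. The functions $s|D^2v|^2-\int\lambda\det D^2v$, $v\in\mathcal V$, form a convex cone in $C(\T^2)$ that contains no strictly negative function. By Hahn--Banach, some probability measure $\nu$ is nonnegative on this cone. Theorem~\ref{th_dual}, applied to $-\lambda$ and $w=s\nu$, now contradicts \eqref{eq_sep}.
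\end{proof}

\section{The dual variational problem for surfaces}\label{sec_dual}

In this section $L$ is a large integer, $\Lambda=L^8$ and $k_0=\lceil10\log_2L\rceil$. Fix a smooth even $\beta$ supported in the unit disc, with $\int\beta^2=1$. Let $S_k$ be convolution on $\T^2$ with $\Lambda^{2k}\beta^2(\Lambda^k\cdot)$.

\begin{theorem}\label{th_dual}
Let $\lambda$ be a real trigonometric polynomial with frequencies $|\xi|\le2^L$, and let $w$ be a finite nonnegative measure on $\T^2$. Assume that
\begin{equation}\label{eq_pos}
\int|D^2v|^2\,dw+\int\lambda\det D^2v\,dx\ge0
\end{equation}
for every smooth function $v$ supported in a disc of radius $1/L$. Then
\[
\|\lambda-S_{k_0}\lambda\|_1\le B\big(w(\T^2)+\|\lambda\|_1/L\big),\qquad B=C\sqrt L\log^5L .
\]
\end{theorem}

\begin{remark}
Inequalities like \eqref{eq_pos}, for gradients and with constant $w$, are the mean Hadamard inequalities of \cite{BKV}. Here the weight may concentrate at every scale. We use the subadditive coarse-grained matrices of homogenization theory \cite{DM,AKM}. Their symbols are almost nonnegative, so they split into nearly a sum of squares and a multiple $\mu_k$ of the determinant. An entropy shows that the shape of the symbol changes by about $L^{-1/2}$ at a typical scale, and this forces $\mu_k$ to change by as little.
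\end{remark}

We use the notation of the Appendix. For a positive binary quartic $P$, its mean on the unit circle is $m(P)$, and $\mathcal H$ is the cone where $\min P\ge m(P)/L$. The distance $\varrho$, the form $P^\sharp$ and the entropy $\Phi$ are described in Lemmata~\ref{lm_lift} and~\ref{lm_entropy} and just before them.

\begin{proof}[Proof of Theorem \ref{th_dual}]
Condition \eqref{eq_pos} survives mollifying $w$ and $\lambda$ by the same kernel, and increasing $w$. So we may assume that $w$ is a positive continuous function with $\int w=1$ and $|\lambda|\le Lw$. We must show that $\|\lambda-S_{k_0}\lambda\|_1\le B$. Put $\mathcal I(\sigma)=|\sigma|^2$ and $\cP=w\mathcal I+\lambda\det$. Then $\|\cP\|_1\le CL$.

Take nested grids of squares, those of generation $j$ having side $2\pi\Lambda^{-j}$. Let $E_j$ be averaging over these squares. For $j>i$, the operators $S_i(1-S_j)$, $S_i(1-E_j)$ and $(1-E_j)S_i$ have norm $O(1/\Lambda)$ on $L^1$.

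Let $U_j$ be the $2\Lambda^{-j-1/2}$-neighbourhood of the grid lines of generation $j$. Averaging over translations, we place the grids so that
\begin{equation}\label{eq_layer}
\sum_{j\le2L}\int_{U_j}|\cP|\le CL^2\Lambda^{-1/2}\le1/L .
\end{equation}

\emph{Step 1: coarse graining.} Let $Q$ be a square of generation $j\ge1$. For smooth $u$ define $J_Q(u)$ by
\[
\inf_{v\in C_c^\infty(Q)}\int_Q\cP(D^2u+D^2v)=\int_Q\cP(D^2u)-J_Q(u).
\]
This quantity is unchanged if we subtract an affine function from $u$ and cut it off between $Q$ and $3Q$. On functions supported in $3Q$, the expression $\int\cP(D^2u,D^2v)$ is a semidefinite scalar product by \eqref{eq_pos}. Then $J_Q(u)$ is the squared norm of the projection of $u$ onto the closure of $C_c^\infty(Q)$. So $J_Q$ is a quadratic form, and
\[
0\le J_Q(u)\le C\sup_{3Q}|D^2u|^2\int_{3Q}|\cP| .
\]
Define a field of forms $\cC_j$, constant on each $Q$, by
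\[
\cC_j(\sigma)=|Q|^{-1}\inf_{v\in C_c^\infty(Q)}\int_Q\cP(\sigma+D^2v).
\]
Then $\int_Q|\cC_j|\le C\int_{3Q}|\cP|$. In the semidefinite order, $\cC_i\le E_i\cC_j\le E_i\cP$ for $i<j$.

Let $q$ be the quadratic Taylor polynomial of $u$ at the centre of $Q$. From $|J_Q(u)-J_Q(q)|^2\le J_Q(u-q)J_Q(u+q)$ we get
\begin{equation}\label{eq_cell}
\inf_v\int_Q\cP(D^2u+D^2v)=\int_Q\cC_j(D^2u)+O\Big(\Lambda^{-j}\|D^2u\|_\infty\|D^3u\|_\infty\int_{3Q}|\cP|\Big).
\end{equation}
Now let $Q$ have generation $i<j$, and let $v\in C_c^\infty(Q)$ and $|\sigma|+|D^2v|\le C$. Summing \eqref{eq_cell} over the subsquares of $Q$ gives
\begin{equation}\label{eq_test}
\int_Q\cC_j(\sigma+D^2v)\ge\int_Q\cC_i(\sigma)-C\Lambda^{-j}\|D^3v\|_\infty\int_{3Q}|\cP| .
\end{equation}

\emph{Step 2: the symbols are almost nonnegative.} For $k\ge1$, let $W_k(x)$ be the mean of $|\cP|$ over $B(x,2\Lambda^{-k})$. For $|\xi|=1$, take the real and imaginary parts of
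\[
u(y)=\Lambda^{-2k-2}\beta(\Lambda^k(y-x))\exp(i\Lambda^{k+1}\xi\cdot y).
\]
Sum \eqref{eq_cell}, with $j=k+2$, over the squares meeting their support, and use \eqref{eq_pos}. We find that the symbol of $S_k\cC_{k+2}(x)$ at $\xi$ exceeds $-C_1W_k(x)/\Lambda$.

In particular, for $j\ge3$ the positive semidefinite form $\int(\cP-\cC_j)$ has symbol at most $2$ on the unit circle. A positive semidefinite form is bounded in terms of its symbol. Therefore
\begin{equation}\label{eq_drift}
\|E_j\cP-\cC_j\|_1\le C,\qquad h_j:=\int\tr(\cC_{j+1}-\cC_j)\ge0,\qquad\sum_{j\ge3}h_j\le C .
\end{equation}

Add $C_1\Lambda^{-1}W_k\mathcal I$ to $S_k\cC_{k+2}$. The symbol becomes positive, and its mean $m'$ has $\int m'\le2$. Add further $2L^{-1}m'\mathcal I$. We obtain a field
\[
\cP_k=S_k\cC_{k+2}+n_k\mathcal I,\qquad\|n_k\|_1\le C/L,\qquad|\cP_k|\le CW_k .
\]
Its symbol $P_k(x)$ lies in $\mathcal H$, and $m_k:=m(P_k)$ has $\int m_k\le C$. Define a scalar function $\mu_k$ by
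\[
\cP_k=P_k^\sharp+\mu_k\det .
\]
Then $|\mu_k|\le CW_k$. By \eqref{eq_drift} we have $\|\cP_k-S_k\cP\|_1\le C$, so
\begin{equation}\label{eq_mu}
\|\mu_k-S_k\lambda\|_1\le C .
\end{equation}

\emph{Step 3: entropy.} From now on $10\le k\le2L$. Put $h_k'=L^{-1}+h_{k-7}+\dots+h_{k+1}$. Since $E_{i+2}\cC_{k+2}\ge\cC_{i+2}$,
\begin{equation}\label{eq_mart}
\|S_i\cP_k-\cP_i\|_1\le Ch_k',\qquad k-7\le i<k .
\end{equation}
With a large constant $C_2$, set
\[
\delta_k=\int\Phi(P_k)-\int\Phi(P_{k-7})+C_2h_k'\log L .
\]
Let $T$ be $S_i$ or $E_i$, where $k-7<i<k$, and let $T(x,y)$ be its kernel. Jensen's inequality, \eqref{eq_mart} and the Lipschitz bound for $\Phi$ give
\[
\int\Phi(TP_k)\ge\int\Phi(S_{k-7}TP_k)\ge\int\Phi(P_{k-7})-Ch_k'\log L .
\]
Apply \eqref{eq_breg} with $P=P_k(y)$ and $\tilde P=TP_k(x)$, and integrate. The result is
\begin{equation}\label{eq_diss}
h_k'+c\iint T(x,y)\,m_k(y)\,\varrho\big(P_k(y),TP_k(x)\big)^2\,dx\,dy\le\delta_k .
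\end{equation}
On the other hand $|\int\Phi(P_k)|\le C\log L$. So telescoping and \eqref{eq_drift} give
\begin{equation}\label{eq_sum}
\sum_{k=10}^{2L}\delta_k\le C\log L .
\end{equation}

By Lemma~\ref{lm_lift}, \eqref{eq_diss} and Cauchy--Schwarz, $\|S_i(P_k^\sharp)-(S_iP_k)^\sharp\|_1\le C\sqrt{\delta_k}$. By the same lemma and \eqref{eq_mart}, $\|(S_iP_k)^\sharp-P_i^\sharp\|_1\le C\sqrt L\,\delta_k$. As $\delta_k\ge1/L$, we conclude that
\begin{equation}\label{eq_mumart}
\|S_i\mu_k-\mu_i\|_1\le C\sqrt L\,\delta_k,\qquad k-7<i<k .
\end{equation}

\emph{Step 4: testing in one square and one sector.} Fix $k$, a parameter $0<\theta\le1$ and a frequency $\omega=2^j\in[\Lambda^{k-4},\Lambda^{k-1}]$. Let $Q$ be a square of generation $k-5$. Let $P_Q$ be the value of $E_{k-5}P_k$ on $Q$, normalized so that $m(P_Q)=1$, and write $\varrho(x)=\varrho(P_k(x),P_Q)$. Put
\begin{align*}
\delta_Q&=\int_Q\Big(\tr(\cC_{k+2}-\cC_{k-5})+n_k+m_k(L^{-1}+\varrho^2)\Big)+\Lambda^{-1/2}\int_{3Q}|\cP|,\\
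o_Q&=\int_Q|\mu_k-E_{k-5}\mu_k|,\qquad e_Q=\theta^{-1}\sqrt L\,\delta_Q+\theta\,o_Q .
\end{align*}
By \eqref{eq_diss}, $\sum_Q\delta_Q\le C\delta_k$. Note also that
\begin{equation}\label{eq_rho}
\int_Qm_k(\varrho+\sqrt L\,\varrho^2)\le C\sqrt L\,\delta_Q\le Ce_Q .
\end{equation}
Let $\chi_Q\in C_c^\infty(Q)$ be a standard cutoff, equal to $1$ at distance at least $\Lambda^{-(k-5)-1/2}$ from $\partial Q$.

Apply Lemma~\ref{lm_sector} to $P_Q$. Fix one of its arcs $\Gamma$, with $\tau=\max_\Gamma P_Q\ge1/L$. Let $\zeta\in\mathcal Z_\Gamma$ with $|\zeta|\le1$, and let $Z=\omega^{-2}D^2\zeta$. We claim that
\begin{equation}\label{eq_key}
\Big|\int\chi_Q\,\cP_k(\sigma,Z)\Big|\le C\sqrt\tau\,e_Q\qquad\text{for every constant }\sigma\text{ with }|\sigma|\le1 .
\end{equation}
Take $v=a\chi_Q\omega^{-2}\zeta$, where $a=\theta/\sqrt{L\tau}\le\theta$. Then $D^2v=a\chi_QZ+O(\Lambda^{-1/2})$ and $|D^3v|\le C\Lambda^{k-1}$. Use \eqref{eq_test} for $\pm v$, with generations $k-5$ and $k+2$. In the terms containing $v$ we may replace $\cC_{k+2}$ by $\cP_k$, at a cost of $C\delta_Q$. Hence
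\[
2a\Big|\int\chi_Q\,\cP_k(\sigma,Z)\Big|\le\int P_k^\sharp(D^2v)+\int\mu_k\det D^2v+C\delta_Q .
\]
On $\Gamma$ we have $P_k\le2m_k(\tau+\varrho^2)$. So Lemmata~\ref{lm_lift} and~\ref{lm_sector} give $|\det Z|\le C\sqrt\tau$ and $|P_k^\sharp(Z)|\le Cm_k(\tau+\varrho^2)$. As $a^2\tau\le1/L$, the first integral on the right is at most $C\delta_Q$.

As $\int\det D^2v=0$, we may subtract a constant from $\mu_k$ in the second integral. It is thus at most $Ca^2\sqrt\tau\,o_Q+C\delta_Q$. Dividing by $a$ proves \eqref{eq_key}.

\emph{Step 5: oscillation of $m_k$ and $\mu_k$.} Apply \eqref{eq_key} to the functions $\omega^{-2}\partial_{pq}\zeta$ with $\sigma=\sym(e_p\otimes e_q)$, and sum over $p,q$. Only the symbol survives, and we get
\[
\Big|\int\chi_Q\,P_k(x)(\omega^{-1}D)\zeta\Big|\le C\sqrt\tau\,e_Q .
\]
On $\Gamma$ we have $|P_k-m_kP_Q|\le m_k(2\varrho\sqrt\tau+\varrho^2)$. By \eqref{eq_rho} and $\tau\ge1/L$, we may therefore replace $P_k$ by $m_kP_Q$ in this estimate. Inverting $P_Q(\omega^{-1}D)$ on $\mathcal Z_\Gamma$, we find
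\begin{equation}\label{eq_m}
\Big|\int\chi_Q\,m_k\,\zeta\Big|\le Ce_Q/\sqrt\tau\qquad\text{for all }\zeta\in\mathcal Z_\Gamma,\ |\zeta|\le1 .
\end{equation}
Next,
\[
\cP_k(I,Z)=m_kP_Q^\sharp(I,Z)+O(m_k\varrho)+\tfrac12\mu_k\,\omega^{-2}\Delta\zeta .
\]
By Lemmata~\ref{lm_lift} and~\ref{lm_sector}, the function $P_Q^\sharp(I,Z)$ lies in $\mathcal Z_\Gamma$ and is bounded by $C\sqrt\tau$. This is the decisive use of sums of squares. Combining \eqref{eq_key}, \eqref{eq_m} and \eqref{eq_rho}, and inverting $\omega^{-2}\Delta$, we obtain
\[
\Big|\int\chi_Q\,\mu_k\,\zeta\Big|\le Ce_Q\qquad\text{for all }\zeta\in\mathcal Z_\Gamma,\ |\zeta|\le1.
\]
Sum over the $O(\log L)$ arcs and over $Q$, and remove the cutoffs by \eqref{eq_layer}. By duality,
\begin{equation}\label{eq_LP}
\|\Pi_j\mu_k\|_1\le C\log L\,\big(\theta^{-1}\sqrt L\,\delta_k+\theta\|\mu_k-E_{k-5}\mu_k\|_1\big).
\end{equation}

\emph{Step 6: summation over scales.} Let $b_k=\|\mu_k-\mu_{k-1}\|_1$, so that $b_k\le CL$. By \eqref{eq_mumart},
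\[
\|\mu_k-E_{k-5}\mu_k\|_1\le2\|\mu_k-S_{k-6}\mu_k\|_1+CL/\Lambda\le2(b_{k-5}+\dots+b_k)+C\sqrt L\,\delta_k .
\]
The operator $(S_{k-2}-S_{k-3})\Pi_j$ has norm at most $C\min\{2^j\Lambda^{3-k},2^{-j}\Lambda^{k-2}\}$ on $L^1$. So, up to an error $CL/\Lambda$, only the $O(\log L)$ frequencies of Step 4 contribute to $(S_{k-2}-S_{k-3})\mu_k$.

Take $\theta=c/\log^2L$. Then \eqref{eq_mumart} and \eqref{eq_LP} give
\[
b_{k-2}\le C\sqrt L\log^4L\;\delta_k+\tfrac1{12}(b_{k-5}+\dots+b_k).
\]
Let $\Sigma_n$ be the sum of $b_k$ over $k_0-3n\le k\le L+3n$. By \eqref{eq_sum},
\[
\Sigma_n\le C\sqrt L\log^5L+\tfrac12\Sigma_{n+1}\qquad\text{for }0\le n\le2\log_2L .
\]
All these sums are at most $CL^2$, so iteration gives $\Sigma_0\le C\sqrt L\log^5L$. By \eqref{eq_mu}, the same bound holds for $\|S_L\lambda-S_{k_0}\lambda\|_1$. Finally, $\|\lambda-S_L\lambda\|_1\le CL\,2^L\Lambda^{-L}\le1$ by Bernstein's inequality.
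\end{proof}

\section{Finite samples and semidefinite programming}\label{sec_sdp}

Let $\{y_i\}\subset M$ be finite, and let $d_{ij}=d_M(y_i,y_j)$. Given a scale $t$ and a constant $\kappa\ge0$, the method of \cite{PSST} looks for points $x_i$ that minimize
\begin{equation}\label{eq_sdp}
\max_{0<d_{ij}<t}\left|\frac{|x_i-x_j|^2}{d_{ij}^2}-1\right|\qquad\text{subject to }|x_i-x_j|\ge\kappa\,d_{ij}\text{ for all }i,j .
\end{equation}
In terms of the Gram matrix this is a semidefinite program. On a single ball of radius $t$, normal coordinates make the objective $O(t^2)$. The next statement gives the cost of treating all balls at once.

\begin{proposition}
Let $t>0$ be small.
\begin{itemize}
\item[(i)] If $M\in\cM_d$ and $\kappa\le c/\operatorname{diam}M$, then for every sample the value of \eqref{eq_sdp} is at most $Ct^2A^+(t)^2$.
\item[(ii)] There is $M\in\cM_d$ of diameter at most $C$ such that, for every $t^3$-dense sample and every $\kappa$, this value is at least $ct^2A^-(t)^2$.
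\end{itemize}
Thus the worst-case value is $t^2(\log\frac1t)^{1/2+o(1)}$ for surfaces and $t^2(\log\frac1t)^{1+o(1)}$ for $d\ge4$.
\end{proposition}

\begin{proof}
For (i), take $x_i=f(y_i)$, with $f$ from Theorem~\ref{th_main}(i) for $\varepsilon=t^2$. Let $\gamma$ be the image of a unit speed minimizing geodesic of length less than $t$. Polarization gives $\dot\gamma(s)\cdot\dot\gamma(s')=1+O(t^2A^+(t)^2)$. Integrating in $s$ and $s'$ proves the claim.

For (ii), take the metric of Proposition~\ref{pr_lower} with $A=c_1A^-(t)$, where $c_1$ is so small that the right side of \eqref{eq_lower} exceeds $\sqrt t$. Suppose that the value is less than $c_2t^2A^2$. Send each point of $M$ to the $x_i$ corresponding to a nearest $y_i$. This map satisfies the hypothesis of Lemma~\ref{lm_smooth} at scale $t/2$, with $a=C(1+\sqrt{c_2}A)$. For small $c_2$ we get $u$ with $|D^2u|\le A$ and $|du^2-g|\le At$, a contradiction.
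\end{proof}

\appendix
\section{Auxiliary lemmata on binary quartics}

We view a binary quartic as the function $P(\vartheta)=P(\cos\vartheta,\sin\vartheta)$ on $\R/\pi\Z$, with mean $m(P)$. Unless constant, it has at most two local minima. For arcs $J\subset J'$, the Markov and Remez inequalities read
\[
\max_J|P'|\le\frac C{|J|}\max_J|P|,\qquad\max_{J'}|P|\le C\Big(\frac{|J'|}{|J|}\Big)^4\max_J|P| .
\]
For positive quartics set
\[
\varrho(P,\tilde P)=\max\Big|\sqrt{P/m(P)}-\sqrt{\tilde P/m(\tilde P)}\Big|,\qquad\mathcal H=\{P:\ \min P\ge m(P)/L>0\}.
\]
The set $\mathcal H$ is a convex cone.

\begin{lemma}\label{lm_lift}
There is a positively $1$-homogeneous map that assigns to a positive quartic $P$ a form $P^\sharp$ with symbol $P$, and is $C\sqrt L$-Lipschitz on $\mathcal H$. If $m(P)=m(\tilde P)=1$, then $|P^\sharp-\tilde P^\sharp|\le C\varrho(P,\tilde P)$ and
\[
P^\sharp=p_1^2+p_2^2+b\det,\qquad|b|\le C\min\sqrt P,
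\]
with linear functionals $p_1,p_2$. In particular $|P^\sharp(\xi^2,\sigma)|\le C\sqrt{P(\xi)}\,|\sigma|$ for $|\xi|=1$.
\end{lemma}

\begin{proof}
Let $P^s$ be a form with symbol $P$, depending linearly on $P$. Let $\xi_\perp$ be $\xi$ rotated by a right angle, so that $\det(\xi^2,\xi_\perp^2)=\frac12$ for $|\xi|=1$. Define
\[
P^\sharp=P^s-2\min_{|\xi|=1}\Big(P^s(\xi^2,\xi_\perp^2)+C_0\sqrt{m(P)P(\xi)}\Big)\det .
\]
Both Lipschitz bounds follow from this formula, since $|P-\tilde P|\le C\varrho(P,\tilde P)$ for normalized quartics.

The formula does not change if a multiple of $\det$ is added to $P^s$. A positive binary form is a sum of two squares, so we may replace $P^s$ by $\mathcal S=p_1^2+p_2^2$. When $m(P)=1$, Cauchy--Schwarz gives $|\mathcal S(\xi^2,\sigma)|\le C_0\sqrt{P(\xi)}|\sigma|$ for a suitable absolute constant $C_0$. With this choice the minimum lies between $0$ and $2C_0\min\sqrt P$.
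\end{proof}

\begin{lemma}\label{lm_entropy}
There is a smooth, convex, positively $1$-homogeneous function $\Phi$ on positive quartics that is $C\log L$-Lipschitz on $\mathcal H$ and satisfies
\begin{equation}\label{eq_breg}
\Phi(P)-D\Phi(\tilde P)[P]\ge c\,m(P)\,\varrho(P,\tilde P)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(s)=s\operatorname{arsinh}s-\sqrt{1+s^2}$ and $\Phi(P)=\int P\,\psi(P'/P)\,d\vartheta$. Then
\begin{align*}
D\Phi(P)[R]&=\int\Big(R'\operatorname{arsinh}(P'/P)-R\sqrt{1+(P'/P)^2}\Big),\\
H:=D^2\Phi(P)[R,R]&=\int\frac{P^2}{\sqrt{P^2+P'^2}}\,\big((R/P)'\big)^2 .
\end{align*}
On $\mathcal H$ we have $\int|P'|/P\le C\log L$, which gives the Lipschitz bound. We claim that
\begin{equation}\label{eq_hess}
R^2\le CPH\quad\text{pointwise, if }m(P)=1\text{ and }m(R)=0 .
\end{equation}
On an arc where $P\ge\tau$ we have $\int(P+|P'|)/P^2\le C/\tau$. By Cauchy--Schwarz, $R/P$ oscillates there by at most $C\sqrt{H/\tau}$.

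Let $\vartheta_0$ be a maximum point of $P$, and put $r_0=(R/P)(\vartheta_0)$ and $\tilde R=R-r_0P$. Fix $\vartheta$ and let $\tau=P(\vartheta)$.

If $2\tau\ge\max P$, then $\tau/2\le P\le2\tau$ on an arc of length $c$ around $\vartheta_0$. There $|\tilde R|\le C\sqrt{\tau H}$, and by Remez this holds everywhere.

Otherwise let $J'$ be the component of $\{P<2\tau\}$ containing $\vartheta$. There are at most two components, so an endpoint of $J'$ is joined to $\vartheta_0$ within $\{P\ge2\tau\}$. By Markov, $P\ge\tau$ on an arc $J\subset J'$ of length $c|J'|$ adjacent to that endpoint. Hence $|\tilde R|\le C\sqrt{\tau H}$ on $J$, and by Remez on $J'$.

In both cases $|\tilde R|\le C\sqrt{PH}$ at $\vartheta$. Taking means gives $|r_0|\le C\sqrt H$, and \eqref{eq_hess} follows.

By homogeneity it suffices to prove \eqref{eq_breg} for $m(P)=m(\tilde P)=1$. Taylor's formula and \eqref{eq_hess} bound its left side from below by the value, at any point, of $c(P-\tilde P)^2/(P+\tilde P)$. This is at least $c(\sqrt P-\sqrt{\tilde P})^2$.
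\end{proof}

\begin{lemma}\label{lm_sector}
Let $P\in\mathcal H$, $m(P)=1$ and $\omega=2^j$. For an arc $\Gamma\subset\R/\pi\Z$, let $\mathcal Z_\Gamma$ be the space, with the supremum norm, of real functions on $\T^2$ whose frequencies have modulus in $[\omega/2,2\omega]$ and direction in $\Gamma$. There is a family of $O(\log L)$ arcs with the following properties, where $\tau=\max_\Gamma P$.
\begin{itemize}
\item[(i)] For bounded $\zeta$ one has $\Pi_j\zeta=\sum_\Gamma\zeta_\Gamma$, with $\zeta_\Gamma\in\mathcal Z_\Gamma$ and $\|\zeta_\Gamma\|_\infty\le C\|\zeta\|_\infty$.
\item[(ii)] If $R$ is a homogeneous polynomial of degree $2$ or $4$, then $R(\omega^{-1}D)$ has norm at most $C\max_\Gamma|R|$ on $\mathcal Z_\Gamma$. The inverses of $P(\omega^{-1}D)$ and $\omega^{-2}\Delta$ on $\mathcal Z_\Gamma$ have norms at most $C/\tau$ and $C$.
\item[(iii)] For $\zeta\in\mathcal Z_\Gamma$ one has $|\det(\omega^{-2}D^2\zeta)|\le C\sqrt\tau\,\|\zeta\|_\infty^2$.
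\end{itemize}
\end{lemma}

\begin{proof}
The function $P(\vartheta)$ has at most four complex zeros modulo $\pi$. Let $h(\vartheta)$ be the minimum of $1$ and the distance to them. Then $h\ge c/L$ and $|P'/P|\le C/h$.

Take a Whitney cover by arcs $\Gamma$ whose length $s$ is comparable to a small multiple of $h$, with a subordinate partition of unity. The number of arcs is at most $C\int1/h\le C\log L$. On each doubled arc $P$ is comparable to $\tau$, and Remez gives $s^4\le C\tau$.

Let $b(\vartheta)$ satisfy $|b^{(i)}|\le\alpha s^{-i}$ on the doubled arc, for $i\le3$. Cut off the corresponding multiplier smoothly to a slight enlargement of the sector. The linear map taking the $s\omega\times\omega$ rectangle around the sector to a unit square turns it into a function of bounded support and $C^3$ norm at most $C\alpha$. Its kernel therefore has $L^1$ norm at most $C\alpha$. Fixed powers of $|\xi|/\omega$ do not affect this bound. Apply it to the partition of unity and, using Markov and Remez, to $R$ and $1/P$. This proves (i) and (ii).

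In orthonormal coordinates whose second axis lies in $\Gamma$, part (ii) bounds the entries of $\omega^{-2}D^2\zeta$ by $Cs^2$, $Cs$ and $C$ times $\|\zeta\|_\infty$. Together with $s^2\le C\sqrt\tau$, this gives (iii).
\end{proof}

\end{document}
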